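# Last-Iterate Lower Bounds for the Hybrid CQ Algorithm and a Phase Transition in Its Safeguard Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid CQ algorithm of Suantai, Kesornprom and Cholamjiak for the split feasibility problem uses a self-adaptive step with a factor $\beta\in(0,4)$ and a safeguard $\theta_n$ in the denominator. It converges weakly however fast $\theta_n$ tends to zero. We ask how far this can be improved to a uniform rate for the last iterate. Let $\beta$ be constant and $\theta_n=\theta n^{-p}$. For each large $N$, we construct a normalized polyhedral problem whose residual after $N$ iterations is at least of order $N^{-(1-p/2)(4-\beta)/(4+\beta)}$ if $1<p<2$, or if $p=1$ and $\theta$ is small. For $p\ge2$, the worst-case residual does not tend to zero. We prove matching upper bounds, and the sharp rate $N^{-1/2}$ for $0\le p<1$, in two settings. The first uses exact projections onto arbitrary closed convex sets. The second uses half-spaces generated by the distance function, with no constraint in the domain and first trial step at most one after normalization. In both, the exponent jumps at $p=1$, the value used in the original experiments.

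**Keywords:** split feasibility problem; CQ algorithm; self-adaptive step size; last iterate; lower bound

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

Byrne's CQ algorithm [2] solves it by projected gradient steps. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ with $c,q$ convex, Yang [3] replaced these sets by

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}, \tag{2}$$

where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. We write $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$.

Both methods need $\|A\|$. Qu and Xiu [4] avoided it by a line-search, and López et al. [5] by a step size of Polyak type [6]. In 2019, Suantai, Kesornprom and Cholamjiak [7] combined the two devices.

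**Algorithm 1** ([7]). *Fix $\sigma>0$, $\rho\in(0,1)$, $\mu\in(0,\frac12)$ and $x_1\in H_1$. Compute*

$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n)),$$

*where $\alpha_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which*

$$\alpha_n\|\nabla f_n(x_n)-\nabla f_n(y_n)\|\le\mu\|x_n-y_n\|. \tag{3}$$

*With $0<\beta_n<4$ and $0<\theta_n<1$, put*

$$x_{n+1}=y_n-\tau_n\nabla f_n(y_n),\qquad \tau_n=\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n}. \tag{4}$$

They proved weak convergence on solvable problems when $\theta_n\to0$ and $\liminf\beta_n(4-\beta_n)>0$. Their experiments take $\theta_n=1/(200n+1)$ and favor $\beta_n$ close to $4$. Their proof shows that $\sum f_n(x_n)<\infty$, so the *best* of the first $N$ values of $\operatorname{dist}(Ax_n,Q_n)$ is $O(N^{-1/2})$. It gives no rate for the *last* iterate.

The closest results concern Polyak's step without a safeguard. He et al. [8] proved that its rate $O(1/N)$ for smooth convex functions is tight, which corresponds to a residual of order $N^{-1/2}$ here. Zamani and Glineur [9] studied its last iterate for nonsmooth functions and gave an example with error of order $N^{-1/4}$ (see Remark 2).

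In this work, we show that the last iterate of Algorithm 1 is governed by the safeguard. For regularly decreasing safeguards with $n\theta_n$ small, the worst-case residual is at least of order

$$\min\bigl\{1,(N\sqrt{\theta_N})^{-\kappa(\beta)}\bigr\},\qquad \kappa(\beta)=\frac{4-\beta}{4+\beta}.$$

This holds for every constant $\beta$ and all line-search parameters (Theorem 1). It is sharp in the two settings named in the abstract (Theorem 2).

Our example starts from the triangular families of affine functions of Harvey et al. [10] and of [9]. We add a coupling of consecutive faces, which makes the construction work for a smooth squared distance. We also add a waiting phase and a final long step tuned to $\theta_N$. The upper bound uses the idea of comparing the last iterate with earlier ones, as in Shamir and Zhang [11] and Zamani and Glineur [12]. Here it takes the form of a barrier for the distances to sublevel sets.

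## 2. Preliminaries

Let $S\neq\emptyset$ be the solution set of the SFP. Suppose that $\|A\|^2\le L$ and $\operatorname{dist}(x_1,S)\le D$. Dividing $x$ by $D$ and $A$ by $\sqrt L$, and scaling the sets accordingly, preserves the iteration if we make the replacement

$$\sigma\mapsto\sigma L,\qquad\theta_n\mapsto\theta_n/(L^2D^2). \tag{5}$$

We therefore take $L=D=1$ and allow all positive $\theta_n$. Put

$$r(x)=\operatorname{dist}(Ax,Q),\qquad f=\tfrac12r^2,\qquad \operatorname{res}(x)=\max\{\operatorname{dist}(x,C),r(x)\}.$$

The function $r$ is convex and $1$-Lipschitz. The gradients $\nabla f=A^*(I-P_Q)A$ and $\nabla f_n$ are $1$-Lipschitz [13]. Hence every trial step not exceeding $\mu$ satisfies Equation (3), and

$$\underline\alpha:=\min\{\sigma,\rho\mu\}\le\alpha_n\le\sigma.$$

Since $Q\subset Q_n$, we have $\|\nabla f_n\|^2\le2f_n\le r^2$. The arithmetic–geometric mean inequality in Equation (4) gives

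$$\|x_{n+1}-y_n\|\le2f_n(y_n)/\sqrt{\theta_n}. \tag{6}$$

The next two lemmas are known, and we include their short proofs.

**Lemma 1** (cf. [6]). *Let $r(x)>0$, $\omega\ge0$ and $x'=x-\omega r(x)^2\nabla f(x)/\|\nabla f(x)\|^2$. Then, for all $z\in H_1$,*

$$\|x'-z\|^2\le\|x-z\|^2-\frac{\omega r(x)^3}{\|\nabla f(x)\|^2}\bigl((2-\omega)r(x)-2r(z)\bigr).$$

**Proof.** The gradient of $r$ at $x$ is $\nabla f(x)/r(x)$. It is nonzero because $x$ does not minimize $r$. Expand the square and use $\langle\nabla f(x),x-z\rangle\ge r(x)(r(x)-r(z))$. □

**Lemma 2** ([14]). *If Algorithm 1 is run with $C_n=C$ and $Q_n=Q$, then, for all $z\in C$,*

$$\|y_n-z\|^2\le\|x_n-z\|^2-2\alpha_n(f(y_n)-f(z)).$$

**Proof.** The projection inequality gives

$$\|y_n-z\|^2\le\|x_n-z\|^2-\|x_n-y_n\|^2-2\alpha_n\langle\nabla f(x_n),y_n-z\rangle.$$

By convexity at $x_n$ and at $y_n$, and by Equation (3), the inner product is at least $f(y_n)-f(z)-(\mu/\alpha_n)\|x_n-y_n\|^2$. Since $2\mu<1$, the claim follows. □

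## 3. Main Results

We work under the following assumptions.

(A1) $\|A\|\le1$, $S\ne\emptyset$ and $\operatorname{dist}(x_1,S)\le1$.

(A2) $\beta_n=\beta\in(0,4)$, and $0<\nu\theta_n\le\theta_{n+1}\le\theta_n$ for some constant $\nu>0$.

(A3) Algorithm 1 is run in one of two settings:

- **(R)** the relaxed setting of Equation (2), with $c\equiv0$ (so that $C=H_1$) and $q=\operatorname{dist}(\cdot,Q)$;
- **(E)** the exact setting $C_n=C$, $Q_n=Q$, with arbitrary $C$ and $Q$.

For a fixed setting and fixed parameters, let $\mathcal E_N$ be the supremum of $\operatorname{res}(x_{N+1})$ over all problems and initial points satisfying (A1).

### 3.1. The Lower Bound

Our examples have the form

$$C=H_1=\mathbb R^d,\qquad Ax=(x,0)\in\mathbb R^{d+1},\qquad Q=\{(x,\zeta):\ell_i(x)\le\zeta\text{ for all }i\}, \tag{7}$$

where the $\ell_i$ are finitely many affine functions with gradients $a_i$. Put $\lambda=1+\sigma$. The next lemma describes an iteration that sees only one face of $Q$.

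**Lemma 3.** *In the problem of Equation (7), let $v=\ell_j(x_n)>0$ and $m=\|a_j\|^2\le\mu/\lambda$. Assume that*

$$\ell_i(x_n)+\lambda v\bigl(m+|\langle a_i,a_j\rangle|\bigr)\le v\qquad\text{for all }i\ne j. \tag{8}$$

*Then $x_{n+1}=x_n-T(v,m,\theta_n)\,v\,a_j$ in both settings, where, with $s=\sigma m/(1+m)$,*

$$T(v,m,\theta)=\frac\sigma{1+m}+\frac\beta2\cdot\frac{(1-s)^3}{(1-s)^2m+(1+m)^2\theta/v^2}.$$

*For all $v,\theta>0$ and $0\le m\le\mu/\lambda$, this function satisfies*

$$\frac\beta2\cdot\frac{1-3\lambda m}{m+\theta/v^2}\le T(v,m,\theta)\le\sigma+\frac2{m+\theta/v^2}. \tag{9}$$

**Proof.** Let $x=x_n-tva_j$ with $0\le t\le\sigma$, so that $0<\ell_j(x)\le v$. The projection of $Ax$ onto the $j$th half-space is $(x',\ell_j(x'))$, where

$$x'=x-\frac{\ell_j(x)}{1+m}a_j=x_n-t'va_j,\qquad 0\le t'\le\lambda.$$

Equation (8) gives $\ell_i(x')\le\ell_j(x')$ for all $i$. Hence this projection lies in $Q$ and equals $P_QAx$. In setting (R), the case $t=0$ shows that $Q_n$ is the $j$th half-space. Thus, in both settings and at all these points,

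$$f_n(x)=\frac{\ell_j(x)^2}{2(1+m)},\qquad\nabla f_n(x)=\frac{\ell_j(x)}{1+m}a_j.$$

For the trial step $\sigma$, Equation (3) reads $s\le\mu$, which holds. Therefore $\alpha_n=\sigma$ and $\ell_j(y_n)=(1-s)v$, and Equation (4) gives the formula for $x_{n+1}$. The last denominator in $T$ lies between $(1-s)^2(m+\theta/v^2)$ and $(1+m)^2(m+\theta/v^2)$. This yields Equation (9). □

We now state the main theorem.

**Theorem 1.** *Assume (A2). There are constants $\varepsilon_*\in(0,1)$, $c_*>0$ and $N_0$, depending only on $\sigma,\mu,\beta,\nu$, with the following property. If $N\ge N_0$ and $N\theta_{\lceil N/2\rceil}\le\varepsilon_*$, then some problem of the form of Equation (7), with $d\le2N$ and $x_1=0$, satisfies (A1) and*

$$\operatorname{dist}(Ax_{N+1},Q)\ge c_*\min\bigl\{1,(N\sqrt{\theta_N})^{-\kappa(\beta)}\bigr\}$$

*in both settings (R) and (E).*

**Proof.** The iterates will wait at one face until $\theta_n$ is small. They will then visit a new face at every iteration while the residual grows. The last step will be long and will violate one further inequality.

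We fix $\delta>0$ sufficiently small in terms of $\sigma,\mu,\beta,\nu$, and then take $N_0$ sufficiently large. In Steps 1–5, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\sigma,\beta,\nu$, and not on $\delta$.

**Step 1. Parameters.** Put

$$V^2=\frac{\delta^3}{17N},\qquad\varepsilon_*=\frac{\delta^5}{153},\qquad X=\max\{1,N^2\theta_N\},\qquad W_N=NX^{-4/(4+\beta)}.$$

Since $1\le X\le N$, we have $N^{\beta/8}\le W_N\le N$. Let $n_0$ be the first index with $\theta_{n_0}\le\varepsilon_*/N=\delta^2V^2/9$. By hypothesis, $n_0\le\lceil N/2\rceil$.

Put $k_N=1/W_N$. For $n=N-1,\dots,n_0$, define

$$g_n=\min\Bigl\{1,\frac{W_{n+1}}N\Bigr\}^{\beta/16},\qquad k_n=\min\Bigl\{\delta g_n,\frac{2^{n-n_0}\delta^3}N\Bigr\},\qquad W_n=W_{n+1}+\frac4{k_n}.$$

Let $B_n=1/W_n$. For large $N$, we have $k_n=\delta g_n$ whenever $3N/4\le n<N$. In particular, $k_{N-1}\ge\delta N^{-\beta/16}\ge N^{-\beta/8}\ge k_N$. Since $g_n$ is nonincreasing, it follows that

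$$B_n\le k_n\le\delta,\qquad k_{n+1}\le2k_n,\qquad \frac{W_n}{W_{n+1}}=1+\frac{4B_{n+1}}{k_n}\le9. \tag{10}$$

Also $W_{n+1}\ge N-n$, so $g_n\ge((N-n)/N)^{1/4}$ and $\sum_n1/g_n\le2N$. Consequently,

$$W_{n_0}\le N+\frac{8N}\delta+\frac{8N}{\delta^3}\le\frac1{V^2}. \tag{11}$$

**Step 2. The gradients.** Let $\chi_n=\sqrt\delta\,g_nk_{n+1}$ for $n_0\le n<N$, and let $\chi_{n_0-1}=\chi_N=0$. Take an orthonormal basis consisting of $e_*$, the vectors $e_n$ for $n_0\le n\le N$, and the vectors $e_n'$ for $n_0\le n<N$. Define $a_{N+1}=-e_N$ and, for $n_0\le n\le N$,

$$a_n=\sqrt{B_{n_0}}\,e_*-\sum_{i=n_0}^{n-1}\sqrt{B_{i+1}-B_i}\,e_i+\sqrt{k_n}\,e_n+\sqrt{\chi_n}\,e_n'-\sqrt{\chi_{n-1}}\,e_{n-1}'.$$

Since $k_n(B_{n+1}-B_n)=4B_nB_{n+1}$, we obtain

$$m_n:=\|a_n\|^2=B_n+k_n+\chi_n+\chi_{n-1},\qquad
\langle a_n,a_i\rangle=\begin{cases}-\Gamma_n-\chi_n,&i=n+1\le N,\\-\Gamma_n,&n+1<i\le N,\end{cases} \tag{12}$$

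where $\Gamma_n=2\sqrt{B_nB_{n+1}}-B_n$. We have $B_n\le\Gamma_n\le B_{n+1}$, so $\Gamma_n$ is positive and nondecreasing. By Equation (10),

$$k_n\le m_n\le3k_n,\qquad|\langle a_i,a_n\rangle|\le3k_n\qquad(i\ne n,\ i,n\le N). \tag{13}$$

**Step 3. The problem and the waiting phase.** Let $\ell_{n_0}(x)=V+\langle a_{n_0},x\rangle$. Starting from $x_1=0$, run $n_0-1$ iterations on the problem with this single inequality, and write $v_n=\ell_{n_0}(x_n)$ for $n\le n_0$.

If $n<n_0$ and $0<v_n\le V$, Lemma 3 gives $v_{n+1}=(1-t_nm_{n_0})v_n$, where $t_n=T(v_n,m_{n_0},\theta_n)$ and

$$0\le t_nm_{n_0}\le\Bigl(\sigma+\frac{18}{\delta^2}\Bigr)\frac{3\delta^3}N\le\frac1{2N}.$$

Hence $V/2\le v_{n_0}\le v_n\le V$. Put $u_{n_0}=(1-6\lambda k_{n_0})v_{n_0}\ge V/3$, and complete the problem by

$$\ell_i(x)=u_{n_0}+\langle a_i,x-x_{n_0}\rangle\quad(n_0<i\le N),\qquad\ell_{N+1}(x)=-\langle e_N,x\rangle.$$

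Let $n_0\le j\le N$. By Equation (13) and $\lambda(3\delta+\sqrt\delta)\le1$, Lemma 3 applies at a point $x$ with $\ell_j(x)>0$ as soon as

$$\ell_{N+1}(x)=0\quad\text{and}\quad\ell_i(x)\le(1-6\lambda k_j)\ell_j(x)\quad(i\ne j,\ i\le N). \tag{14}$$

For $n\le n_0$, the vector $x_n-x_{n_0}$ is a nonnegative multiple of $a_{n_0}$. Thus $\ell_i(x_n)\le u_{n_0}$ for $n_0<i\le N$, and Equation (14) holds at $x_n$ with $j=n_0$. The added inequalities therefore leave $x_1,\dots,x_{n_0}$ unchanged.

By Equation (11), $\ell_i(-e_*)\le V-\sqrt{B_{n_0}}\le0$ for $i\le N$. Also $\ell_{N+1}(-e_*)=0$. Hence $-e_*\in S$, and (A1) holds.

**Step 4. A scalar recursion.** Starting from $u_{n_0}$ and $v_{n_0}$, define, up to index $N$,

$$t_n=T(v_n,m_n,\theta_n),\qquad h_n=t_nv_n,\qquad u_{n+1}=u_n+h_n\Gamma_n,\qquad v_{n+1}=u_{n+1}+h_n\chi_n.$$

Equation (9) gives $h_n\le3v_n/k_n$. Hence $h_n\Gamma_n\le9v_n$ and $h_n\chi_n\le6\sqrt\delta\,v_n$. By induction, and then by Equation (9),

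$$u_n\le v_n\le2u_n,\qquad u_n\le u_{n+1}\le19u_n,\qquad\frac{\theta_n}{u_n^2}\le\delta^2,\qquad t_n\asymp\frac1{k_n+\theta_n/u_n^2}. \tag{15}$$

We claim that

$$\theta_n/u_n^2\le\delta g_n^2\qquad(n_0\le n<N), \tag{16}$$

$$u_n\gtrsim u_{n_0}(N/W_n)^{\beta/8}\qquad(n_0\le n\le N). \tag{17}$$

Equation (16) is immediate if $g_n=1$, and Equation (17) is immediate if $W_n\ge N$. So we may assume that $J=\{n<N:W_{n+1}<N\}$ is nonempty, say $J=\{n_1,\dots,N-1\}$. For $n\in J$ we have $4(N-n-1)/\delta<N$. Therefore $n_1\ge3N/4>n_0$, $W_{n_1}\ge N$, and $k_n=\delta g_n$ on $J$.

Put $\Delta_n=1-W_{n+1}/W_n=4B_n/k_n\le8/9$. Since $k_n$ is nonincreasing on $J$, we have $W_n\ge4(N-n)/k_n$ there, that is, $\Delta_n\le1/(N-n)$. Thus

$$\sum_{n\in J}\Delta_n^2\le2,\qquad\sum_{n\in J}g_n\Delta_n\le N^{-\beta/16}\int_0^{9N}t^{\beta/16-1}\,dt\lesssim1. \tag{18}$$

Suppose that Equation (16) holds at some $n\in J$. Since $g_{n-1}\le9^{1/4}g_n\le2g_n$, Equation (12) gives

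$$m_n+\theta_n/v_n^2\le k_n(1+\Delta_n+2g_n),\qquad3\lambda m_n\le g_n/2.$$

By Equation (9),

$$\frac{u_{n+1}}{u_n}\ge1+t_nB_n\ge1+\frac\beta8\Delta_n\frac{1-g_n/2}{1+\Delta_n+2g_n}.$$

Taking logarithms, we get

$$\log\frac{u_{n+1}}{u_n}\ge\frac\beta8\log\frac{W_n}{W_{n+1}}-O(\Delta_n^2+g_n\Delta_n). \tag{19}$$

Now let $n_1\le n\le N$, and assume Equation (16) at all earlier indices. Summing Equation (19) from $n_1$ to $n-1$ and using Equation (18) proves Equation (17) at $n$, with a constant independent of $n$ and $\delta$. If $n<N$, it follows that

$$\theta_n/u_n^2\lesssim\delta^2(W_n/N)^{\beta/4}\le9\delta^2g_n^4.$$

For small $\delta$, this gives Equation (16) at $n$. The claim follows by induction.

**Step 5. The recursion describes the algorithm.** We need two inequalities. First, Equations (15) and (16) give $t_n\gtrsim1/(\delta g_n)$ for $n<N$. Hence

$$v_{n+1}-u_{n+1}=h_n\chi_n\gtrsim\delta^{-1/2}k_{n+1}v_{n+1}.$$

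For small $\delta$, together with the definition of $u_{n_0}$, this yields

$$u_n\le(1-6\lambda k_n)v_n\qquad(n_0\le n\le N). \tag{20}$$

Second, Equation (15) gives

$$h_n\asymp\frac{u_n}{k_n+\theta_n/u_n^2},\qquad h_nk_n\asymp\frac{u_n}{1+\theta_n/(u_n^2k_n)}.$$

Using $u_{n+1}\asymp u_n$, $k_{n+1}\le2k_n$ and (A2), we find that $h_n\lesssim h_{n+1}$ and $h_{n+1}k_{n+1}\lesssim h_nk_n$. Therefore $h_{n+1}\chi_n\lesssim\sqrt\delta\,h_nk_n$. Likewise, $v_n-u_n=h_{n-1}\chi_{n-1}\lesssim\sqrt\delta\,h_nk_n$ for $n>n_0$. For $n=n_0$, we have $v_n-u_n=6\lambda h_nk_n/t_n\lesssim\delta h_nk_n$. Thus, for small $\delta$,

$$v_n-u_n+h_{n+1}\chi_n\le h_nm_n\qquad(n_0\le n<N). \tag{21}$$

Define $x_{n+1}=x_n-h_na_n$ for $n_0\le n\le N$. By Equation (12),

$$\ell_n(x_n)=v_n,\qquad\ell_i(x_n)=u_n\quad(n<i\le N).$$

For $n_0\le i<n\le N$, the monotonicity of $\Gamma$ and Equation (21) give

$$\ell_i(x_n)\le v_i-h_im_i+h_{i+1}\chi_i+\sum_{j=i+1}^{n-1}h_j\Gamma_i\le u_i+\sum_{j=i+1}^{n-1}h_j\Gamma_j\le u_n.$$

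Finally, $\ell_{N+1}(x_n)=0$ for $n\le N$, because $e_N$ is orthogonal to $a_{n_0},\dots,a_{N-1}$. By Equation (20), Equation (14) holds at $x_n$ with $j=n$. Lemma 3 now shows inductively that these points are the iterates of Algorithm 1 in both settings.

**Step 6. The last step.** From now on, constants may depend on $\delta$. By Equation (17),

$$u_N^2\gtrsim N^{-1}X^{\beta/(4+\beta)},\qquad k_N=N^{-1}X^{4/(4+\beta)}.$$

Hence $u_N^2k_N\gtrsim X/N^2\ge\theta_N$, and Equation (15) gives $t_N\gtrsim1/k_N$. Since $Q$ lies in the half-space defined by $\ell_{N+1}$,

$$\operatorname{dist}(Ax_{N+1},Q)\ge\frac{\ell_{N+1}(x_{N+1})}{\sqrt2}=\frac{h_N\sqrt{k_N}}{\sqrt2}\gtrsim\frac{u_N}{\sqrt{k_N}}\gtrsim X^{-\kappa(\beta)/2}.$$

This is the required bound. □

### 3.2. The Upper Bound

We call setting (E), and setting (R) with $\sigma\le1$, the *regular cases*. In these cases, put $\bar\beta=\beta$. In setting (R) with $\sigma>1$, put

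$$\bar\beta=\max\{\beta,\,2\mu+(1-\mu)\beta\}.$$

Thus $\bar\beta<4$ always, and $\bar\beta=\beta$ whenever $\beta\ge2$.

**Lemma 4.** *Assume (A1)–(A3). There are points $\hat x_n\in C$ and numbers $w_n\in[0,\bar\beta/4]$ such that, with $r_n=r(\hat x_n)$:*

*(i) $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in C$ with $r(z)\le(1-w_n)r_n$;*

*(ii) $\|x_{n+1}-\hat x_n\|\le\sigma r_n+r_n^2/\sqrt{\theta_n}$; and*

*(iii) $\underline\alpha\sum_nr_n^2\le1$.*

*In the regular cases, we can take $\hat x_n=y_n$ and $w_n\le r_n^2/\theta_n$.*

**Proof.** Put

$$\gamma_n=\frac\beta2\cdot\frac{\|\nabla f_n(y_n)\|^2}{\|\nabla f_n(y_n)\|^2+\theta_n},\qquad\text{so that}\qquad\frac{\gamma_n}2\le\min\Bigl\{\frac\beta4,\frac{r(y_n)^2}{\theta_n}\Bigr\}.$$

In setting (E), take $\hat x_n=y_n$ and $w_n=\gamma_n/2$. Either $x_{n+1}=y_n$, or Lemma 1 applies at $y_n$ with $\omega=\gamma_n$. Together with Lemma 2, this gives (i). For $z\in S$, it gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha_nr_n^2$, and hence (iii). Equation (6) gives (ii).

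In setting (R), we may assume that $r(x_n)>0$, since otherwise the iteration is stationary. Then

$$f_n(x)=\tfrac12\bigl(r(x_n)+\langle\nabla r(x_n),x-x_n\rangle\bigr)_+^2.$$

Let $s=\alpha_n\|\nabla r(x_n)\|^2$. We have $\nabla f_n(y_n)=(1-s)_+\nabla f(x_n)$, so Equation (3) forces $s\le\mu$. The whole iteration is the step of Lemma 1 at $x_n$ with

$$\omega=s+(1-s)\gamma_n.$$

Since $|1-\omega|\le1-s$, we have $\omega(2-\omega)\ge s$. Lemma 1 with $z\in S$ then gives $\underline\alpha\sum r(x_n)^2\le1$.

If $\sigma>1$, take $\hat x_n=x_n$ and $w_n=\omega/2\le\bar\beta/4$. Then (i) and (iii) hold, and (ii) follows from Equation (6) and $f_n(y_n)\le f(x_n)$.

If $\sigma\le1$, the descent lemma gives $f(y_n)\le(1-s)f(x_n)$, so $r(y_n)\le(1-s/2)r(x_n)$. Moreover,

$$1-\omega/2\ge(1-\gamma_n/2)(1-s/2).$$

Hence all three assertions hold with $\hat x_n=y_n$ and $w_n=\gamma_n/2$. □

The next lemma passes from the best iterate to the last one.

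**Lemma 5.** *Assume (A1)–(A3). Let $\varepsilon\ge\varepsilon_0:=(\underline\alpha N)^{-1/2}$ and $\hat\varepsilon=\varepsilon/(1-\bar\beta/4)$. Let $w\in(0,1)$ satisfy $w_n\le w$ whenever $n\le N$ and $r_n\le\hat\varepsilon$. Then, with $a=(1-w)/w$,*

$$\operatorname{res}(x_{N+1})\le\varepsilon+\sigma\hat\varepsilon+\frac{\hat\varepsilon^2}{\sqrt{\theta_N}}+\Bigl(\frac{\varepsilon_0}\varepsilon\Bigr)^a.$$

**Proof.** Put $M=\sigma\hat\varepsilon+\hat\varepsilon^2/\sqrt{\theta_N}$, $\Phi(t)=(\varepsilon_0/t)^a$ and

$$R_n(t)=\operatorname{dist}\bigl(x_n,\{z\in C:r(z)\le t\}\bigr),\qquad t\ge0.$$

Each $R_n$ is nonincreasing, and it is convex because $C$ and $r$ are convex. Lemma 4(i), applied to $z\in S$, gives $R_n\le1$. By Lemma 4(iii), there is $j\le N$ with $r_j\le\varepsilon_0$. We show that

$$R_n(t)\le M+\Phi(t)\qquad(0<t\le\varepsilon,\ j<n\le N+1). \tag{22}$$

Let $n=j+1$. If $t\le\varepsilon_0$, then $\Phi(t)\ge1$. If $t\ge\varepsilon_0$, then $R_{j+1}(t)\le\|x_{j+1}-\hat x_j\|\le M$.

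Assume Equation (22) at some $n\le N$. If $r_n>\hat\varepsilon$, Lemma 4(i) gives $R_{n+1}\le R_n$ on $(0,\varepsilon]$, as required. Otherwise, put $t_0=(1-w)r_n$. By Lemma 4,

$$R_{n+1}(t)\le R_n(t)\quad(t\le t_0),\qquad R_{n+1}(t)\le M\quad(t\ge r_n).$$

It remains to consider $t_0<t<r_n$ with $t\le\varepsilon$. Since $r_n-t_0=t_0/a$, the tangent to $\Phi$ at $t_0$ vanishes exactly at $r_n$. By the convexity of $R_{n+1}$ and of $\Phi$,

$$R_{n+1}(t)\le M+\frac{r_n-t}{r_n-t_0}\Phi(t_0)=M+\Phi(t_0)+\Phi'(t_0)(t-t_0)\le M+\Phi(t).$$

This proves Equation (22). Since $r$ is $1$-Lipschitz, $\operatorname{res}(x_{N+1})\le\varepsilon+R_{N+1}(\varepsilon)$, and the lemma follows. □

**Theorem 2.** *Assume (A1)–(A3), and let $N\ge2$. There is $K\ge2$, depending only on $\sigma,\rho,\mu,\beta$, such that:*

*(i) If $N\theta_N\le1$, then $\mathcal E_N\le K\min\{1,(N\sqrt{\theta_N})^{-\kappa(\bar\beta)}\}$.*

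*(ii) In the regular cases, if $N\theta_N\ge K\log N$, then $K^{-1}N^{-1/2}\le\mathcal E_N\le KN^{-1/2}$. If the supremum is restricted to problems with $C=H_1$, the condition $N\theta_N\ge K$ suffices.*

**Proof.** (i) We have $\operatorname{res}(x_{N+1})\le\operatorname{dist}(x_{N+1},S)\le1$, so we may assume that $Y:=N\sqrt{\theta_N}\ge1$. Also $Y\le\sqrt N$. Apply Lemma 5 with $w=\bar\beta/4$ and $\varepsilon=\varepsilon_0Y^{1/(2+a)}$. Since $a/(2+a)=\kappa(\bar\beta)$,

$$\Bigl(\frac{\varepsilon_0}\varepsilon\Bigr)^a=Y^{-\kappa(\bar\beta)},\qquad\frac{\varepsilon^2}{\sqrt{\theta_N}}=\frac{Y^{-\kappa(\bar\beta)}}{\underline\alpha},\qquad\varepsilon\le\frac{Y^{-1+1/(2+a)}}{\sqrt{\underline\alpha}}\le\frac{Y^{-\kappa(\bar\beta)}}{\sqrt{\underline\alpha}}.$$

This proves (i).

(ii) Take $\varepsilon=e\varepsilon_0$ and $w=1/(1+\log N)$. For large $K$, we have $\hat\varepsilon^2/\theta_N\le w$. Since $w_n\le r_n^2/\theta_n$, Lemma 5 applies with $a=\log N$. Now $(\varepsilon_0/\varepsilon)^a=1/N$ and $\hat\varepsilon^2/\sqrt{\theta_N}\le\hat\varepsilon$, which gives the upper bound.

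Next, let $C=H_1$ and assume only that $\theta_N\ge8\varepsilon_0^2$. We have $f(y_n)\le f(x_n)$, by Lemma 2 with $z=x_n$ in setting (E) and by the descent lemma in setting (R). Choose $j\le N$ with $r(y_j)\le\varepsilon_0$. Equation (6) gives $r(x_{j+1})\le2\varepsilon_0$.

If $r(x_n)\le2\varepsilon_0$ and $n\le N$, then $\tau_n\le8\varepsilon_0^2/\theta_N\le1$. Thus $x_{n+1}$ results from a gradient step for $f$ with step size at most $2$, taken from $y_n$ in (E) and from $x_n$ in (R). Such a step does not increase $f$. By induction, $r(x_{N+1})\le2\varepsilon_0$.

For the lower bound, take $C=\mathbb R$, $Q=(-\infty,0]$, $x_1=1$ and $A=\sqrt m$ with $m=1/(4\lambda N)$. As long as $0<x_n\le1$, we have $x_{n+1}=(1-\tau_nm)(1-\alpha_nm)x_n$. Since $N\theta_N\ge1$,

$$\alpha_nm\le\frac1{4N},\qquad\tau_nm\le\frac{2m^2}{\theta_N}\le\frac1{4N}.$$

Hence $x_{N+1}\ge1/2$ and $r(x_{N+1})\ge\sqrt m/2$. □

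## 4. Comparative Analysis

We now compare the effects of $\theta_n$ and $\beta$. Substituting a power sequence in Theorems 1 and 2 gives the following result.

**Corollary 1.** *Let $\theta_n=\theta n^{-p}$ with $\theta>0$, and let $\beta_n=\beta\in(0,4)$. In the regular cases, as $N\to\infty$,*

$$\mathcal E_N\asymp\begin{cases}N^{-1/2},&0\le p<1,\\[2pt] N^{-\left(1-\frac p2\right)\frac{4-\beta}{4+\beta}},&1<p<2,\ \text{ or }\ p=1\text{ and }\theta\le\varepsilon_*/2,\\[2pt] 1,&p\ge2.\end{cases}$$

*In setting (R) with $\sigma>1$, the third line and the lower bound in the second line remain valid. The upper bound in the second line remains valid if $\beta\ge2$.*

**Table 1.** The exponent $b$ in $\mathcal E_N\asymp N^{-b}$ in the regular cases.

| $\beta$ | $0\le p<1$ | $p=1$, small $\theta$ | $p=3/2$ | $p\ge2$ |
|---|---|---|---|---|
| 1 | 1/2 | 3/10 | 3/20 | 0 |
| 2 | 1/2 | 1/6 | 1/12 | 0 |
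| 3 | 1/2 | 1/14 | 1/28 | 0 |
| 3.9 | 1/2 | 1/158 | 1/316 | 0 |

Table 1 shows that the exponent drops discontinuously at $p=1$. For $p=1$ and $C=H_1$, both rates occur, since Theorem 2(ii) gives $N^{-1/2}$ when $\theta\ge K$. By Equation (5), increasing the initial distance alone can therefore change the exponent.

The choice $\theta_n=1/(200n+1)$, $\beta=3.9$ in Section 5 of [7] lies on this critical line. Fix a bound $L$ for $\|A\|^2$ and a sufficiently large bound $D$ for the initial distance. Theorems 1 and 2 then show that the worst-case residual has exact order $N^{-1/158}$, in both settings and for every $\sigma$. In the regular cases, replacing the safeguard by $\theta n^{-p}$ with any $0<p<1$ restores the order $N^{-1/2}$. These are worst-case statements, and they do not contradict the experiments in [7].

**Remark 1.** Some normalization of $q$, such as the one in (R), is needed for any uniform rate. Let $A=I$ on $\mathbb R^2$, $c\equiv0$, $q(y)=\max\{y_1,\varepsilon y_2\}$ and $x_1=(t,\frac12)$, where $0<t<\frac12$ and $2t^2<\theta_N$. While the first inequality is selected, we have $\omega<1$ in the proof of Lemma 4, so the first coordinate stays positive. For small $\varepsilon>0$, that inequality is selected in all $N$ iterations. Hence $r(x_{N+1})\ge\frac12$.

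**Remark 2.** For $\beta=2$, Theorem 1 gives a residual larger than the order $N^{-1/4}$ found in [9]. The reason is the last step, which follows a gradient much shorter than the Lipschitz constant. This effect is already present in Polyak's method. Apply that method to

$$\varphi(u)=\max\{0,\ 2^{-1}u_1,\dots,2^{1-N}u_{N-1},\ 2^{-N}u_N/N,\ u_{N+1}-u_N\},$$

starting from $(\frac1N,\dots,\frac1N,1,1)$. It sets $u_1,\dots,u_N$ to zero in turn and reaches $\varphi=1$ after $N$ steps. Thus a decaying last-iterate upper bound, such as the one reported in [9], requires some control of short subgradients. In Algorithm 1, this control comes from $\theta_n$. We use no estimate from [9].

## 5. Conclusions

The safeguard $\theta_n$ plays almost no part in the weak convergence theorem for the hybrid CQ algorithm, but it limits every uniform last-iterate version of that theorem. For constant $\beta$ and $\theta_n=\theta n^{-p}$, the rate $N^{-1/2}$ is impossible when $p>1$, and no uniform rate exists when $p\ge2$. In the regular cases, we determined the exact order for every $p\ge0$ other than $1$, and for $p=1$ with small $\theta$.

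Our examples depend on $N$. We have not determined the asymptotic rate on a single fixed problem, nor the exact worst-case order when a general set $C$ is also relaxed to half-spaces. In setting (R) with $\sigma>1$, the order remains open for $p<1$, and for $\beta<2$ with $1\le p<2$.
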